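\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}

\title[The second-order term of $A(n,4,w)$]
{The second-order term of $A(n,4,w)$ for $n^{\eps}\le w=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For binary constant weight codes of minimum distance $4$, the bounds of
Johnson and of Graham and Sloane place $\binom nw/A(n,4,w)$ between
$n-w+1$ and $n$. We prove that this ratio is $n-w+o(w)$ whenever
$w=o(n)$ and $w\ge n^{\eps}$ for some fixed $\eps>0$. In this range the
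Johnson bound is therefore sharp to second order, and no level of
Polak's semidefinite hierarchy removes a fixed fraction of the gap. For
every sufficiently small fixed density $w/n>0$ and large $n$, our codes
exceed the Graham--Sloane bound by a constant factor. The proof starts
from Keevash's large sets of Steiner systems, which have bounded block
size, and carries their advantage to large weights with almost no loss.
\end{abstract}

\maketitle

\section{Introduction and main result}

Write $A(n,d,w)$ for the largest number of binary words of length $n$
and weight $w$ with pairwise Hamming distances at least $d$. Polak's
semidefinite bounds $A_k(n,d,w)$ \cite{Polak}, modelled on those of
\cite{GMS}, approach this number from above. Chang \cite{Chang} recently
used $A_4$ to show that $A(19,6,8)\le673$, against a tabulated lower
bound of $408$. Gaps of this size raise the question of which end is
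closer to the truth. We answer it asymptotically for distance $4$ and
low density.

The bounds of Graham and Sloane \cite{GS} and of Johnson \cite{Johnson}
state that
\begin{equation}\label{eq:classical}
\frac1n\binom nw\le A(n,4,w)\le\frac1{n-w+1}\binom nw .
\end{equation}
For fixed $w$, the upper bound is attained for all large $n$ satisfying
the divisibility conditions for a Steiner system
\cite{Keevash1,GKLO}. For many particular parameters the lower bound has
been improved by the partitioning construction \cite{BSSS,EB,BE}. To our
knowledge, it was not known whether the denominator $n$ in
\eqref{eq:classical} can be replaced by $n-\Omega(w)$ when $w$ grows as
a power of $n$. We show that almost all of $w$ can be subtracted.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a $\delta>0$ with the following
property. If $n$ and $w$ are positive integers with
$n^{\eps}\le w\le\delta n$, then for every $k\ge2$,
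\[
\frac1{n-(1-\eps)w}\binom nw\le A(n,4,w)\le A_k(n,4,w)
\le\frac1{n-w+1}\binom nw .
\]
Moreover, all but a fraction at most $1/n$ of the words of length $n$
and weight $w$ can be partitioned into at most $n-(1-\eps)w$ codes of
minimum distance at least $4$.
\end{theorem}

In particular, if $\eps>0$ is fixed and $n^\eps\le w=o(n)$, then
\[
A(n,4,w)=\frac1n\binom nw\Bigl(1+\frac wn+o\Bigl(\frac wn\Bigr)\Bigr).
\]
If $w/n$ tends to a sufficiently small $\omega>0$, the Graham--Sloane
bound is exceeded by a factor $1+\omega-o(\omega)$, and the coefficient
of $\omega$ is best possible.

Bansal, Pendavingh and van der Pol \cite{BPP} observed that the gap in
\eqref{eq:classical} also limits the enumeration of matroids. Combining
their upper bound with Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:matroids}
Let $s(n,r)$ be the number of sparse paving matroids of rank $r$ on
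$\{1,\dots,n\}$. If $r=o(n)$ and $r/(\sqrt n\log n)\to\infty$, then
\[
\log_2s(n,r)=\frac1{n-r+o(r)}\binom nr .
\]
\end{corollary}

We give no explicit value of $\delta$, since it depends on the threshold
in Keevash's theorem on large sets \cite{Keevash2}. We prove nothing
about weights near $n/2$ or about distances $d\ge6$.

\section{The upper bound and the case of bounded weight}

A \emph{face} of a word is a word obtained from it by changing one $1$
to $0$. Two distinct words are \emph{adjacent} if they have a common
face. Let $J_c$ be the resulting graph on $\{0,1\}^c$; it is the
disjoint union of the Johnson graphs of length $c$. A set of words of
equal weight has minimum distance at least $4$ exactly when it is
independent in $J_c$.

We need little from the definition of $A_k(n,4,w)$
\cite[Section~1.1]{Polak}. It is the maximum of $\sum_x\xi(\{x\})$ over
certain real functions $\xi$ on the sets of at most $k$ words of length
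$n$ and weight $w$. These satisfy $\xi(\varnothing)=1$ and vanish on
adjacent pairs, and for $k\ge2$ the matrix
$(\xi(C\cup C'))_{|C|,|C'|\le1}$ is positive semidefinite. Every code
gives a feasible function, so $A(n,4,w)\le A_k(n,4,w)$.

Fix a word $y$ of weight $w-1$, and let $\sigma$ be the sum of
$\xi(\{x\})$ over the words $x$ with face $y$. Test the matrix against
the vector with entry $1$ at $\varnothing$ and $-1$ at these words. This
gives $1-2\sigma+\sigma\ge0$. Summing over $y$, we get
\begin{equation}\label{eq:upper}
A(n,4,w)\le A_k(n,4,w)\le\frac1w\binom n{w-1}=\frac1{n-w+1}\binom nw .
\end{equation}

For the lower bound we work with colorings. Let $Q$ be odd and
$1\le g\le Q$. A \emph{coloring of type $(c,Q,g)$} is a proper coloring
$\phi$ of all of $J_c$ with $Q+g$ available colors, of which $Q$ are
called \emph{ordinary} and $g$ are called \emph{spare}. Let
$\nu_\phi(w)$ be the fraction of the words of weight $w$ that have a
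spare color. The \emph{defect} of $\phi$ on a set $I$ of weights is
\[
u(\phi,I)=c\max_{w\in I}\nu_\phi(w).
\]
Our aim is to make both $Q$ and the defect small.

A \emph{large set} of Steiner systems $S(r,q,v)$ is a partition of all
$q$-subsets of a $v$-set into such systems. Keevash \cite{Keevash2}
proved that, for fixed $q>r\ge1$, a large set exists for every
sufficiently large $v$ such that $\binom{q-i}{r-i}$ divides
$\binom{v-i}{r-i}$ for $0\le i\le r$.

\begin{lemma}\label{lem:base}
Fix $\ell\ge2$. For every sufficiently large
$c\equiv\ell\pmod{(2\ell)!}$ there is a coloring of type
$(c,c-\ell+1,\ell-1)$ with defect $0$ on $\{\ell,\dots,2\ell\}$.
\end{lemma}

\begin{proof}
Put $Q=c-\ell+1$, so that $Q\equiv1\pmod{(2\ell)!}$. Let
$\ell\le w\le2\ell$ and $v=Q+w-1\ge c$. The divisibility conditions for
$S(w-1,w,v)$ say that $i+1$ divides $\binom{Q+i}i$ for $0\le i<w$. They
hold because
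\[
Q\binom{Q+i}i=(i+1)\binom{Q+i}{i+1}
\]
and $Q$ is coprime to $i+1$. A large set consists of $v-w+1=Q$ systems,
each independent in $J_v$. Restricting to the first $c$ points, we color
the words of weight $w$ with ordinary colors only.

For every other weight use the Graham--Sloane coloring
$x\mapsto\sum_i ix_i\bmod c$, which needs at most $c=Q+(\ell-1)$ colors.
\end{proof}

\section{The construction for large weights}

The partitioning construction \cite{BSSS,EB} cuts a word into blocks,
records a check on the block weights, and adds the colors of the blocks.
With many blocks, a typical word has a block whose weight is outside the
range of Lemma~\ref{lem:base}, and the saving disappears. We avoid this
in two steps. The first is to add colors without spreading the spare
ones too far. It is a local version of the classical prolongation of a
Latin square along transversals \cite{DK}.

Let $J_c^{\square K}$ be the Cartesian product of $K$ copies of $J_c$.
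Its vertices are words made of $K$ blocks of length $c$. Two of them are
adjacent if they are adjacent in one block and equal in all others.

\begin{lemma}\label{lem:product}
Let $\phi$ have type $(c,Q,g)$ and let $K\ge1$. There is a proper
coloring $\Phi$ of $J_c^{\square K}$, with the same ordinary and spare
colors, that has the following property. Among the words with given
block weights $w_1,\dots,w_K$, of sum $w$, the fraction with a spare
color is at most
\[
(w+1)^{\lceil\log_2K\rceil}\sum_{i=1}^K\nu_\phi(w_i).
\]
\end{lemma}

\begin{proof}
Identify the ordinary colors with $\Z_Q$ and call the spare colors
$\infty_0,\dots,\infty_{g-1}$. For $p,q\in\Z_Q$ and $0\le i,j<g$, set
\begin{gather*}
L(p,q)=\begin{cases}
\infty_i,&q-p=i\text{ for some }i\in\{0,\dots,g-1\},\\
p+q,&\text{otherwise},
\end{cases}\\
L(p,\infty_i)=2p+i,\qquad L(\infty_i,q)=2q-i,\qquad
L(\infty_i,\infty_j)=\infty_{(i+j)\bmod g}.
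\end{gather*}
Each sum $p+q$ replaced by $\infty_i$ reappears once in its row and once
in its column. Since $Q$ is odd, it follows that $L$ is a Latin square.

Suppose that $\Phi_1$ and $\Phi_2$ are proper colorings of two Cartesian
powers of $J_c$. Give the vertex $(x,y)$ of their product the color
$L(p,q)$, where $p=\Phi_1(x)$ and $q=\Phi_2(y)$, with one exception. If
$p$ and $q$ are ordinary, $L(p,q)=\infty_i$, and neither $x$ nor $y$ has
a neighbor of color $\infty_i$ in its factor, use the color $p+q$
instead.

This coloring is proper. Adjacent vertices that are not exceptions have
different colors because $L$ is Latin. Let $(x,y)$ be an exception, with
color $p+q=2q-i=2p+i$, and consider a neighbor $(x',y)$. If $x'$ has an
ordinary color $p'$, then $p'\ne p$, and the color of $(x',y)$ is either
spare or $p'+q$. If $x'$ has color $\infty_j$, then $j\ne i$, and the
color of $(x',y)$ is $2q-j$. In both cases it differs from $p+q$.
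Neighbors $(x,y')$ are treated in the same way.

Now fix all block weights. Let $W_1,W_2$ be the total weights in the two
factors, and let $\nu_1,\nu_2$ be the fractions of spare vertices there.
If $(x,y)$ is spare, then one of the following holds:
\begin{enumerate}
\item both $x$ and $y$ are spare;
\item both are ordinary and, for some $i$, the vertex $x$ has a neighbor
$z$ of color $\infty_i$ and $\Phi_1(x)=\Phi_2(y)-i$;
\item both are ordinary and, for some $i$, the vertex $y$ has a neighbor
of color $\infty_i$ and $\Phi_2(y)=\Phi_1(x)+i$.
\end{enumerate}
Case (1) accounts for a fraction at most $\nu_1$. In case (2), the pair
$(z,y)$ determines the color of $x$. The neighbors of $z$ are covered by
$W_1$ cliques, one for each face of $z$, so at most $W_1$ of them have
that color. Hence case (2) accounts for a fraction at most $W_1\nu_1$,
and similarly case (3) for at most $W_2\nu_2$. The total is at most
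$(W_1+W_2+1)(\nu_1+\nu_2)$.

The lemma follows by induction on $K$, splitting the blocks into groups
of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$.
\end{proof}

The second step uses a freedom in the partitioning construction: each
value of the check may have its own coloring of the blocks. We permute
these colorings independently at random. Their spare colors then seldom
meet, and nearly all their occurrences can be merged. Up to a tail term
and a factor that does not depend on $c$, this squares the defect.

\begin{lemma}\label{lem:step}
Let $\phi$ have type $(c,Q,g)$ and defect $u$ on $I$. Let $K\ge2$, let
$I'$ be a nonempty set of integers in $[1,Kc/2]$, and let
$\Lambda\ge\max\{2Kg,1+\max I'\}$. Suppose that, for every $w\in I'$,
the weight $v$ of the first block of a uniformly random word of length
$Kc$ and weight $w-1$ satisfies $\{v,v+1\}\subseteq I$ with probability
at least $1-\tau$. Then there is a coloring $\phi'$ of type
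$(Kc,Q',Kg)$ with
\[
Q'\le KQ+g+1,\qquad
u(\phi',I')\le\Lambda^{2\lceil\log_2K\rceil+9}(u^2+\tau).
\]
\end{lemma}

\begin{proof}
Put $n=Kc$ and $b=\lceil\log_2K\rceil$, and take $\Phi$ from
Lemma~\ref{lem:product}. For $s\in\Z_K$ and $1\le i\le K$, let
$\pi_{s,i}$ be independent uniformly random permutations of $c$
coordinates. For a word $x$ with blocks $x_1,\dots,x_K$, define
\[
h(x)=\sum_{i=1}^K i\wt(x_i)\in\Z_K,\qquad
\Phi_s(x)=\Phi(\pi_{s,1}x_1,\dots,\pi_{s,K}x_K).
\]
Moving a $1$ to another block changes $h$. Moving it within its block
preserves $h$ and changes every $\Phi_s$. Therefore
$\Psi(x)=(h(x),\Phi_{h(x)}(x))$ is a proper coloring of $J_n$.

Call a word $y$ \emph{$s$-marked} if it is a face of some $x$ for which
$\Phi_s(x)$ is spare. Call $y$ \emph{crowded} if it is $s$-marked for at
least two values of $s$. Define $\phi'(x)=(*,i)$ if
$\Psi(x)=(s,\infty_i)$ for some $s$ and $x$ has no crowded face.
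Otherwise put $\phi'(x)=\Psi(x)$.

Suppose that two adjacent words both received $(*,i)$. Since $\Psi$ is
proper, they would have different values of $h$, and their common face
would be crowded. This is impossible, so $\phi'$ is proper. Declare the
$Kg$ colors $(s,\infty_i)$ spare and the other $KQ+g$ colors ordinary.
If necessary, add one unused ordinary color to make $Q'$ odd.

It remains to bound the defect. Fix $w\in I'$. Call a word $y$ of weight
$w-1$ \emph{balanced} if $\{\wt(y_i),\wt(y_i)+1\}\subseteq I$ for all
$i$. At most a fraction $K\tau$ of the words of this weight are not
balanced. If $y$ is balanced and is a face of $x$, then all block
weights of $x$ lie in $I$. The word
$(\pi_{s,1}x_1,\dots,\pi_{s,K}x_K)$ is uniform among the words with
these block weights. By Lemma~\ref{lem:product} and a union bound over
at most $n$ words $x$,
\[
\Pr(y\text{ is $s$-marked})\le n\Lambda^b\,\frac{Ku}c=K^2\Lambda^bu .
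\]
For fixed $y$, these events are independent for different $s$. Let
$\rho_w$ be the fraction of words of weight $w-1$ that are crowded.
Since $K\le\Lambda$, we obtain
\[
\mathbb E\rho_w\le K\tau+K^2\bigl(K^2\Lambda^bu\bigr)^2
\le\Lambda^{2b+6}(u^2+\tau).
\]

Every word that is spare for $\phi'$ has a crowded face. The words with
a given face form a clique, so at most $Kg$ of them are spare. As
$w\le n/2$, this gives
\[
n\,\nu_{\phi'}(w)\le nKg\rho_w\frac{\binom n{w-1}}{\binom nw}
=Kg\rho_w\frac{nw}{n-w+1}\le2Kgw\rho_w\le\Lambda^2\rho_w .
\]
There are at most $\Lambda$ weights in $I'$. The expected defect is
therefore at most $\Lambda^{2b+9}(u^2+\tau)$, and some choice of the
permutations achieves this bound.
\end{proof}

\section{Iteration and proof of the theorem}

Fix $\eps\in(0,1)$, put $\eta=\eps/6$, and choose an integer $a\ge4$
with $2^{1-a}\le\eta$. Define
\[
K_j=2^{a+j},\qquad m_0=1,\qquad m_{j+1}=K_jm_j .
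\]
Then $m_j\ge16^j$ and $\log m_j=O(j^2)$. Implied constants in this
section may depend on $\eps$. For an integer $\ell\ge4/\eta$, put
\[
\ell_j=\ell m_j,\qquad \eta_j=(1-2^{-j})\eta,\qquad
I_j=\Z\cap\bigl[(1+\eta_j)\ell_j,\,(2-\eta_j)\ell_j\bigr].
\]

We first estimate $\tau$ in Lemma~\ref{lem:step} when $I=I_j$. Suppose
that $\Delta\ge2$ and that every $w\in I'$ satisfies
\begin{equation}\label{eq:margin}
(1+\eta_j)\ell_j+\Delta\le w/K\le(2-\eta_j)\ell_j-\Delta .
\end{equation}
The block weight $v$ is hypergeometric with mean $\mu=(w-1)/K$, and
$\Delta/2\le\mu\le2\ell_j$. If $|v-\mu|\le\Delta/2$, then $v$ and $v+1$
lie in $I_j$. The Chernoff bound
$\Pr(|v-\mu|\ge z)\le2\exp(-z^2/(3\mu))$, valid for $0<z\le\mu$
\cite[Corollary~2.3 and Theorem~2.10]{JLR}, allows us to take
\begin{equation}\label{eq:tau}
\tau=2\exp\bigl(-\Delta^2/(24\ell_j)\bigr).
\end{equation}

\begin{proposition}\label{prop:iterate}
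Let $\ell$ be sufficiently large in terms of $\eps$, and let
$c\equiv\ell\pmod{(2\ell)!}$ be sufficiently large in terms of $\ell$.
Then for every $j\ge0$ there is a coloring $\phi_j$ of type
$(cm_j,Q_j,(\ell-1)m_j)$ with
\[
Q_j\le m_j\bigl(c-(1-\eta)\ell+1\bigr),\qquad
u(\phi_j,I_j)\le\exp\bigl(-(3/2)^j\sqrt\ell\,\bigr).
\]
\end{proposition}

\begin{proof}
Assume $c\ge4\ell$ and take $\phi_0$ from Lemma~\ref{lem:base}. Obtain
$\phi_{j+1}$ from $\phi_j$ by Lemma~\ref{lem:step}, with $K=K_j$,
$I=I_j$, $I'=I_{j+1}$ and $\Lambda=2\ell_{j+1}$.

We have $Q_{j+1}\le K_jQ_j+\ell m_j$, so
$Q_{j+1}/m_{j+1}\le Q_j/m_j+\ell/K_j$. The bound on $Q_j$ follows from
$Q_0=c-\ell+1$ and $\sum_j1/K_j\le\eta$.

Condition \eqref{eq:margin} holds with $\Delta=2^{-j-1}\eta\ell_j\ge2$.
Using \eqref{eq:tau} and $m_j\ge16^j$, we find that
\[
\tau\le2\exp(-4^j\eta^2\ell/96),\qquad
\log\Lambda^{2(a+j)+9}=O\bigl((j+1)^3\log\ell\bigr).
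\]
Neither estimate involves $c$. Write $E_j=(3/2)^j\sqrt\ell$. If $\ell$
is large in terms of $\eps$, then for all $j\ge0$ we have
$\tau\le e^{-2E_j}$ and $2\Lambda^{2(a+j)+9}\le e^{E_j/2}$. By
induction,
\[
u(\phi_{j+1},I_{j+1})\le e^{E_j/2-2E_j}=e^{-E_{j+1}}. \qedhere
\]
\end{proof}

To reach an arbitrary length $n$, we must meet the congruence on $c$
while adding far fewer than $w$ coordinates. We do this by choosing the
number of blocks in the last step. This is the only point at which $w$
must be as large as a power of $n$.

\begin{lemma}\label{lem:arc}
Fix $0<\alpha<\beta$, $C\ge2$, and an arc of positive length in $\R/\Z$.
There is a $T_0$ such that, whenever $T\ge T_0$ and $T_0T\le X\le T^C$,
the number $X/t$ lies in the arc modulo $1$ for some integer
$t\in[\alpha T,\beta T]$.
\end{lemma}

\begin{proof}
If $X\le T^{3/2}$, consecutive values of $X/t$ differ by $O(T^{-1/2})$,
while the first and last differ by $\Omega(X/T)=\Omega(T_0)$. For large
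$T_0$, one of them lies in the arc.

Otherwise choose the integer $r$ with $T^{r-1/2}<X\le T^{r+1/2}$, so
that $2\le r\le C+1$. For a fixed integer $h\ne0$, the $r$th derivative
of $t\mapsto hX/t$ on $[\alpha T,\beta T]$ has constant sign and order
of magnitude $\lambda=XT^{-r-1}\in(T^{-3/2},T^{-1/2}]$. With
$R=2^{r-1}$, van der Corput's derivative test
\cite[Theorems~5.9, 5.11 and~5.13]{Titchmarsh} gives
\[
\sum_{\alpha T<t\le\beta T}e^{2\pi ihX/t}
=O\bigl(T\lambda^{1/(2R-2)}+T^{1-2/R}\lambda^{-1/(2R-2)}\bigr).
\]
This is $o(T)$ uniformly in $X$, because $3/(4R-4)<2/R$ for $R\ge2$.
Weyl's criterion completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are \eqref{eq:upper}. Fix $\ell$ as in
Proposition~\ref{prop:iterate} and put $N=(2\ell)!$. The hypothesis
gives $n\ge1/\delta$ and $w\ge\delta^{-\eps}$. By taking $\delta$ small,
we may thus assume that both $w$ and $n/w$ are large in terms of $\eps$.

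Let $j$ be the largest index with $m_j\le\sqrt w$. Then
$j=\Omega(\sqrt{\log w})$. Put
\[
T=\frac w{\ell_j},\qquad X=\frac n{Nm_j}.
\]
We have $T\ge\sqrt w/\ell\ge w^{1/3}$, so $X\le n\le T^{3/\eps}$. Also
$X/T=\ell n/(Nw)$ is large. Apply Lemma~\ref{lem:arc} to the arc
$((\ell-1)/N,\ell/N]$. It gives an integer $t$ such that
\[
\frac T{1+3\eta}\le t\le\frac T{1+2\eta},\qquad
c:=\Bigl\lceil\frac n{tm_j}\Bigr\rceil\equiv\ell\pmod N .
\]
Since $c\ge\ell n/w$ is large, Proposition~\ref{prop:iterate} supplies a
coloring $\phi_j$ for this $c$. Put $n'=tcm_j$, so that
$n\le n'\le n+tm_j$.

Apply Lemma~\ref{lem:step} to $\phi_j$ with $K=t$, $I=I_j$, $I'=\{w\}$
and $\Lambda=2w$. This $\Lambda$ is allowed because $t\ell_j\le w$. We
have $(1+2\eta)\ell_j\le w/t\le(1+3\eta)\ell_j$ and $5\eta<1$, so
\eqref{eq:margin} holds with $\Delta=\eta\ell_j$. The resulting coloring
of $J_{n'}$ has defect at most
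\[
\exp\bigl(O(\log^2w)\bigr)
\Bigl(\exp\bigl(-2(3/2)^j\sqrt\ell\,\bigr)
+2\exp\bigl(-16^j\eta^2\ell/24\bigr)\Bigr)
\]
on $\{w\}$. This is at most $1$ for large $w$, because
$j=\Omega(\sqrt{\log w})$. Hence at most a fraction $1/n'\le1/n$ of the
words of weight $w$ are spare. We may assume $2/\ell+1/t\le\eta$, and
then the number of ordinary colors is at most
\begin{align*}
tQ_j+\ell_j
&\le n-t\ell_j\Bigl(1-\eta-\frac2\ell-\frac1t\Bigr)\\
&\le n-\frac{1-2\eta}{1+3\eta}\,w\le n-(1-5\eta)w .
\end{align*}

Restrict the coloring to the words of weight $w$ supported on a
uniformly random set of $n$ coordinates. The expected fraction of spare
words is unchanged, so it is at most $1/n$ for some such set. The
ordinary color classes give the required partition. The largest of them
has size at least
\[
\frac{1-1/n}{n-(1-5\eta)w}\binom nw\ge\frac1{n-(1-6\eta)w}\binom nw,
\]
where we used $\eta w\ge1$. Since $6\eta=\eps$, the theorem follows.
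\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matroids}]
By \cite[Lemma~8]{BPP}, $s(n,r)$ is the number of independent sets of
words of weight $r$ in $J_n$. Every subset of a code is a code, so
$\log_2s(n,r)\ge A(n,4,r)$, and Theorem~\ref{thm:main} gives the lower
bound.

Put $M=\binom nr$. Applied to the Johnson graph with $r\le n/2$,
\cite[Theorem~7]{BPP} states that
\[
s(n,r)\le2^{M/(n-r+1)}\sum_{i=0}^{\lceil\sigma M\rceil}\binom Mi,
\qquad \sigma=\frac{\ln(r(n-r)+1)}{r(n-r+1)} .
\]
The logarithm of the sum is $O(\sigma M\log n)$. Therefore
\[
\log_2s(n,r)\le\frac M{n-r+1}\Bigl(1+O\Bigl(\frac{\log^2n}r\Bigr)\Bigr),
\]
and $(\log^2n)/r=o(r/n)$ by assumption.
\end{proof}

\section{Consistency checks}

Small cases of the two ingredients can be checked by hand. For $Q=3$ and
$g=1$, the square $L$ of Lemma~\ref{lem:product} is
\[
\begin{array}{c|cccc}
&0&1&2&\infty_0\\\hline
0&\infty_0&1&2&0\\
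1&1&\infty_0&0&2\\
2&2&0&\infty_0&1\\
\infty_0&0&2&1&\infty_0
\end{array}
\]
and every row and column contains each color once. The kind of saving
used in Lemma~\ref{lem:base} already occurs at length $8$. On
$\Z_7\cup\{\infty\}$, the triples
\[
016,\quad025,\quad034,\quad124,\quad356,\quad
\infty13,\quad\infty26,\quad\infty45
\]
form a code of minimum distance $4$. Its seven translates partition all
$56$ triples, which saves one color over the Graham--Sloane coloring.

\subsection*{Use of AI tools}
This note was written by an AI model (Claude). Its proofs do not rely on
any computer calculation.

\begin{thebibliography}{99}

\bibitem{BPP}
N. Bansal, R. A. Pendavingh and J. G. van der Pol, On the number of
matroids, \emph{Combinatorica} \textbf{35} (2015), 253--277. Statement
numbers refer to arXiv:1206.6270.

\bibitem{BE}
A. E. Brouwer and T. Etzion, Some new distance-4 constant weight codes,
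\emph{Adv. Math. Commun.} \textbf{5} (2011), 417--424.

\bibitem{BSSS}
A. E. Brouwer, J. B. Shearer, N. J. A. Sloane and W. D. Smith, A new
table of constant weight codes, \emph{IEEE Trans. Inform. Theory}
\textbf{36} (1990), 1334--1380.

\bibitem{Chang}
J. Chang, A new upper bound for $A(19,6,8)$, arXiv:2611.00173 (2026).

\bibitem{DK}
J. D\'enes and A. D. Keedwell, \emph{Latin Squares and Their
Applications}, Academic Press, 1974.

\bibitem{EB}
T. Etzion and S. Bitan, On the chromatic number, colorings, and codes of
the Johnson graph, \emph{Discrete Appl. Math.} \textbf{70} (1996),
163--175.

\bibitem{GMS}
D. C. Gijswijt, H. D. Mittelmann and A. Schrijver, Semidefinite code
bounds based on quadruple distances, \emph{IEEE Trans. Inform. Theory}
\textbf{58} (2012), 2697--2705.

\bibitem{GKLO}
S. Glock, D. K\"uhn, A. Lo and D. Osthus, The existence of designs via
iterative absorption: hypergraph $F$-designs for arbitrary $F$,
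\emph{Mem. Amer. Math. Soc.} \textbf{284} (2023), no.~1406.

\bibitem{GS}
R. L. Graham and N. J. A. Sloane, Lower bounds for constant weight
codes, \emph{IEEE Trans. Inform. Theory} \textbf{26} (1980), 37--43.

\bibitem{JLR}
S. Janson, T. {\L}uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley,
2000.

\bibitem{Johnson}
S. M. Johnson, A new upper bound for error-correcting codes, \emph{IRE
Trans. Inform. Theory} \textbf{8} (1962), 203--207.

\bibitem{Keevash1}
P. Keevash, The existence of designs, arXiv:1401.3665 (2014).

\bibitem{Keevash2}
P. Keevash, The existence of designs II, arXiv:1802.05900 (2018).

\bibitem{Polak}
S. C. Polak, Semidefinite programming bounds for constant-weight codes,
\emph{IEEE Trans. Inform. Theory} \textbf{65} (2019), 28--38;
arXiv:1703.05171.

\bibitem{Titchmarsh}
E. C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd
ed., revised by D.~R. Heath-Brown, Oxford University Press, 1986.

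\end{thebibliography}

\end{document}
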